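# How Warm Must the Start Be for Regularized Exp, Cosh and Sinh Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized exponential regression was introduced by Li, Song and Zhou as a model of the exp unit in attention. Their approximate Newton method needs only logarithmically many iterations, provided that it starts extremely close to the optimum. We ask what it costs to start farther away.

Formally, let $x^*$ minimize $0.5\|f(Ax)-b\|_2^2+0.5\|\mathrm{diag}(w)Ax\|_2^2$, where $A\in\mathbb R^{n\times d}$, and suppose we are given $x_0$ with $\|A(x_0-x^*)\|_\infty\le r$. One subsampled Hessian and momentum solve the problem in $\widetilde O(e^{2r})$ iterations, each of polylogarithmic parallel depth. We show that for $f=\exp$ and $f=\sinh$ the exponent $2r$ is optimal among all parallel algorithms of polynomial work, unless every Boolean circuit can be sped up polynomially with quasi-polynomial work. This holds even for reducing the distance from $r$ to $0.99r$. From $x_0=0$ the optimal exponent is $r$. Under a second hypothesis on circuit depth, the largest radius that permits polylogarithmic depth has order $\log\log n$. For $f=\cosh$ the optimum is always zero.

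The proof is an unconditional reduction. It writes the computation of any circuit with $T$ gates into the exact minimizer of an instance, at distance about $\frac12\ln T$ from a known point.

## 1 Introduction

The attention layer of a Transformer [VSP+17] applies the exponential function to linear scores. To study this nonlinearity on its own, Li, Song and Zhou [LSZ23] considered the problem

$$\min_{x\in\mathbb R^d}\ L(x):=0.5\|f(Ax)-b\|_2^2+0.5\|\mathrm{diag}(w)Ax\|_2^2,\qquad f\in\{\exp,\cosh,\sinh\}.$$

Large enough weights make $L$ strongly convex. Their main theorem then gives a subsampled Newton method with logarithmically many iterations, each in input sparsity time. An iteration consists of linear algebra and entrywise function evaluations, so the method is also highly parallel.

The theorem assumes a warm start with $\|x_0-x^*\|_2\le 0.1\,l/(\sqrt n\,e^{6R^2})$. Here $l$ is the strong convexity parameter, and $R$ bounds $\|A\|$, $\|b\|_2$ and $\|x^*\|_2$. How much of this assumption does the problem itself require?

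The Hessian depends on $x$ only through the scores $(Ax)_i$, so we measure a start by

$$\|A(x_0-x^*)\|_\infty\le r .$$

Moving every score by at most one changes the Hessian by a constant factor. One might therefore hope to reach $x^*$ with $\mathrm{poly}(r,\log n)$ Newton-type steps. We show that the cost is exponential in $r$, and we determine the exponent.

### 1.1 Our Results

**Theorem 1.1** (Main result, informal version of Theorem 6.2). *Let $A$ have full column rank, let $w_i^2\ge0.5b_i^2+1$ for all $i\in[n]$, and let $\|A(x_0-x^*)\|_\infty\le r$.*

- *Part 1. Algorithm 1 solves the problem to high accuracy with one subsampled Hessian and $\widetilde O(e^{2r})$ iterations, each taking $O(\mathrm{nnz}(A)+d^2)$ time. It can be run in parallel depth $e^{2r}\,\mathrm{polylog}(n)$.*
- *Part 2. Let $f\in\{\exp,\sinh\}$ and $\eta>0$. No algorithm of polynomial work and depth $e^{(2-\eta)r}\,\mathrm{polylog}(n)$ reduces the distance to $0.99r$, unless all circuits of size $T$ have equivalent circuits of depth $T^{1-\Omega(1)}$ and size $T^{O(\log T)}$.*
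- *Part 3. If $x_0=0$, both statements hold with $1$ in place of $2$ in the exponent and $0.49r$ in place of $0.99r$.*
- *Part 4. Polylogarithmic depth is possible for $r=O(\log\log n)$. For $f\in\{\exp,\sinh\}$ it is impossible once $r/\log\log n\to\infty$, unless all circuits of size $T$ have equivalent circuits of depth $T^{o(1)}$.*

The upper bounds combine known techniques. Our contribution is the matching lower bounds. They apply to algorithms that see the whole input, and they hold already for $w_i=2$ and $b_i\in\{0,1,2\}$.

Linear systems can be solved in polylogarithmic depth. Hence the lower bounds also limit the iteration count of Newton, subsampled Newton and reweighted least squares methods. In terms of $r$, recomputing the Hessian does not improve the exponent.

The hard instances of Part 2 have $r=\Theta(\sqrt{\log n})$, so they do not rule out trading $e^{2r}$ for a power of $d$. Some complexity hypothesis is needed, since an unconditional version would separate $\mathsf{P/poly}$ from nonuniform $\mathsf{NC}$.

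---

**Algorithm 1.** $\textsf{OneHessian}(A,b,w,x_0,r,\epsilon,\delta)$

1. $D\gets\mathrm{diag}\big(f(Ax_0)^2+f'(Ax_0)^2+w^2\big)$, with entrywise squares.
2. $\widetilde H\gets A^\top\widetilde DA$, where $\widetilde D$ is a subsample of $D$ (Lemma 3.1).
3. $M\gets3e^{2r}$ and $\mu\gets e^{-2r}/4$. If $x_0=0$, use $\mu\gets1/12$ instead.
4. $\kappa\gets M/\mu$, $\ k_*\gets\lceil\sqrt\kappa\,\ln(8\kappa r^2\,\mathrm{tr}(D)/\epsilon^2)\rceil$, $\ \widehat x_0\gets x_0$.
5. For $k=0,\dots,k_*-1$, with $\overline L$ the clipped loss of Definition 3.3:
   - $x_{k+1}\gets\widehat x_k-M^{-1}\widetilde H^{-1}\nabla\overline L(\widehat x_k)$
   - $\widehat x_{k+1}\gets x_{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_{k+1}-x_k)$
6. Return $x_{k_*}$.

---

### 1.2 Related Work

**Newton methods with a stable Hessian.** Our losses are quasi-self-concordant in the sense of [Bac10], and global rates for Newton's method on such functions appear in [KSJ18]. Accelerated methods use $\widetilde O(R_2^{2/3})$ iterations, where $R_2$ is a Euclidean radius [CJJ+20, Doi23]. The box-constrained Newton method [CMTV17] uses $\widetilde O(R_\infty)$ steps, where $R_\infty$ is the $\ell_\infty$ radius of the initial level set, but each step is a constrained quadratic program. Such a step was implemented with $\widetilde O(n^{1/3})$ linear solves in [ABS21] and $\widetilde O(d^{1/3})$ in [ENV25]. Theorem 1.1 shows that an algorithm with only polylogarithmic dependence on the dimension must pay exponentially in $r$.

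**Input sparsity time algorithms.** We subsample the Hessian with the same tool as [LSZ23], which is taken from [SYYZ22, DSW22]. Extending a loss quadratically outside a box and then running a preconditioned accelerated method is an idea of [BCLL18].

**Parallel lower bounds in optimization.** The bounds of [Nem94, BJL+19] hide the objective behind an oracle, so they do not apply when $A$ and $b$ are given. For explicit inputs, linear programming is $\mathsf P$-hard [DLR79], even approximately [Ser91]. The closest earlier work that we know is [KRR16]. It uses no-signaling proofs [KRR14] and quasi-polynomial reductions to prove hardness of approximating linear programs over a fixed polyhedron.

Those reductions control the optimal value. A lower bound under a warm start promise must also control every score of the exact optimum. To match Algorithm 1, all scores must fit in an interval of length about $\ln T$ while $T$ sequential steps are simulated.

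**Sources of the construction.** We summarize a memory by random multilinear evaluations, as in algebraic proof systems [BFL91, KRR14]. We use the flat Fourier spectrum of the inner product [Rot76]. Placing successive states in a chain of coupled variables follows the Feynman–Kitaev construction [KSV02] and the worst-case functions of first-order optimization [Nes04].

**Roadmap.** Section 2 fixes notation and the computational model. Section 3 analyzes Algorithm 1. Section 4 turns a circuit into a chain of probes of its memory. Section 5 builds a regression instance from this chain and locates its optimum. Section 6 proves the main result.

## 2 Preliminary

Section 2.1 lists notation and Section 2.2 evaluates some character sums. Section 2.3 bounds the Hessian. Section 2.4 defines the problem and states the two hypotheses.

### 2.1 Notations

Every expectation is over the uniform distribution on a finite set. We write $\mathrm{nnz}(A)$ for the number of nonzero entries of $A$, and $\omega$ for the matrix multiplication exponent. For $H\succ0$, let $\|v\|_H^2:=v^\top Hv$. The loss of one row and its curvature scale are

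$$\phi_{b,w}(u):=0.5(f(u)-b)^2+0.5w^2u^2,\qquad c_w(u):=f(u)^2+f'(u)^2+w^2 .$$

Thus $L(x)=\sum_i\phi_{b_i,w_i}((Ax)_i)$.

We let $F$ be a field of characteristic two and order $Q\ge4$, and put $F^*:=F\setminus\{0\}$. We fix a nontrivial additive character $\chi:F\to\{\pm1\}$. For $k\in F$ and a function $e:P\to F$ on a finite set $P$, define

$$g(k):=\mathbb E_{\lambda\in F^*}\,\chi(\lambda k),\qquad G(e):=\mathbb E_{p\in P}\,g(e(p)).$$

### 2.2 Basic Algebra

**Fact 2.1.**

- *Part 1. $g(0)=1$, and $g(k)=-1/(Q-1)$ for $k\ne0$.*
- *Part 2. If $e$ is a nonconstant affine function on a vector space over $F$, then $G(e)=0$.*
- *Part 3. If $e(v,\rho)=e_3\cdot(\langle v+v_0,\rho+\rho_0\rangle+k)$ on $F^h\times F^h$ with $e_3\neq0$, then $G(e)=Q^{-h}g(k)$.*

*Proof.* Parts 1 and 2 follow from $\sum_{k\in F}\chi(k)=0$. In Part 3, the average over $\rho$ vanishes by Part 2 unless $v=v_0$. In that case it equals $g(e_3k)=g(k)$. ∎

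### 2.3 Hessian of the Loss Function

**Definition 2.2.** An instance $(A,b,w)$ is *admissible* if $A$ has full column rank and $w_i^2\ge0.5b_i^2+1$ for all $i\in[n]$.

The weight condition of [LSZ23, Theorem 1.1] implies admissibility.

**Lemma 2.3.** *Let $f\in\{\exp,\cosh,\sinh\}$, and let the scalars $b,w$ satisfy $w^2\ge0.5b^2+1$.*

- *Part 1. $0.5\,c_w(u)\le\phi_{b,w}''(u)\le1.5\,c_w(u)$ for all $u$.*
- *Part 2. $c_w(u')\le e^{2|u-u'|}c_w(u)$ and $c_w(u)\ge\max\{1,c_w(0)/3\}$ for all $u,u'$.*
- *Part 3. An admissible instance has a unique minimizer $x^*$. If $f=\cosh$, then $x^*=0$.*

*Proof.* **Proof of Part 1.** Since $f''=f$, we have $\phi_{b,w}''=c_w-bf$. Moreover,

$$|bf|\le f^2+b^2/4\le0.5(f^2+f'^2+1)+0.5(w^2-1)=0.5\,c_w,$$

where the first step is the AM–GM inequality, and the second uses $f^2\le f'^2+1$ and the condition on $w$.

**Proof of Part 2.** The function $c_w(u)$ is $2e^{2u}+w^2$ for $\exp$, and $\cosh(2u)+w^2$ for the other two functions. Both claims follow, using $w^2\ge1$.

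**Proof of Part 3.** Parts 1 and 2 give $\nabla^2L\succeq0.5A^\top A\succ0$. For $\cosh$, the function $L$ is also even. ∎

### 2.4 Parallel Model

Circuits are Boolean, nonuniform and of fan-in two. Size counts all gates, including inputs. A randomized circuit must succeed with probability at least $2/3$ on every valid input.

**Definition 2.4** (Warm start problem). Let $1\le r\le\ln n$. An input of $\mathsf{Warm}_f(n,r,\epsilon)$ is an admissible instance with $n$ rows and a point $x_0$ such that:

- all entries of $A,b,w,x_0$ are fractions whose numerators and denominators have absolute value at most $n$;
- $\|Ax_0\|_\infty\le\ln n$ and $\|A(x_0-x^*)\|_\infty\le r$.

The output is a vector $\widetilde x$, written in binary with $\mathrm{poly}(n)$ bits, with $\|A(\widetilde x-x^*)\|_\infty\le\epsilon$. We write $\mathsf{Warm}^0_f$ for the case $x_0=0$.

**Hypothesis 2.5.** For all $\eta,C>0$, there are circuits of arbitrarily large size $T$ that have no equivalent circuit of depth at most $T^{1-\eta}$ and size at most $T^{C\log T}$.

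This is a worst-case form, against quasi-polynomial work, of the sequentiality assumption behind time-lock puzzles and delay functions [RSW96, BBBF18]. For comparison, the classical general depth reduction gives $O(T/\log T)$ [PV76].

**Hypothesis 2.6.** For some $\eta>0$, there are circuits of arbitrarily large size $T$ that have no equivalent circuit of depth at most $T^\eta$.

## 3 Accelerated Method with One Hessian

Section 3.1 recalls two tools, Section 3.2 clips the loss, and Section 3.3 bounds the cost of Algorithm 1.

### 3.1 Tools

**Lemma 3.1** ([SYYZ22, DSW22], as stated in [LSZ23]). *Given $A$ and a positive diagonal matrix $D$, one can compute in time $(\mathrm{nnz}(A)+d^\omega)\,\mathrm{polylog}(n/\delta)$ a diagonal matrix $\widetilde D$ with $O(d\log(n/\delta))$ nonzero entries such that, with probability at least $1-\delta$,*

$$0.99A^\top DA\preceq A^\top\widetilde DA\preceq1.01A^\top DA .$$

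**Lemma 3.2** (Nesterov's method; [Bub15, Theorem 3.18], after a linear change of variables). *Let $\overline L$ have minimizer $x^*$ and satisfy $\mu\widetilde H\preceq\nabla^2\overline L\preceq M\widetilde H$ everywhere. Then the iteration in line 5 of Algorithm 1 satisfies*

$$\overline L(x_k)-\overline L(x^*)\le0.5(M+\mu)\,e^{-k/\sqrt\kappa}\,\|x_0-x^*\|_{\widetilde H}^2 .$$

### 3.2 Clipped Loss Function

**Definition 3.3.** Let $I_i:=[(Ax_0)_i-r,(Ax_0)_i+r]$. Let $\overline\phi_i$ equal $\phi_{b_i,w_i}$ on $I_i$. Beyond each endpoint, let it equal the second-order Taylor polynomial at that endpoint. Put $\overline L(x):=\sum_i\overline\phi_i((Ax)_i)$.

**Lemma 3.4.** *Assume that:*

- *the instance is admissible and $\|A(x_0-x^*)\|_\infty\le r$;*
- *$D,\mu,M$ are as in Algorithm 1, and $0.5A^\top DA\preceq\widetilde H\preceq2A^\top DA$.*

*Then $\mu\widetilde H\preceq\nabla^2\overline L\preceq M\widetilde H$ everywhere, and $x^*$ minimizes $\overline L$.*

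*Proof.* Every value of $\overline\phi_i''$ is a value of $\phi_{b_i,w_i}''$ on $I_i$. By Lemma 2.3 it lies between $0.5e^{-2r}D_{i,i}$ and $1.5e^{2r}D_{i,i}$. If $x_0=0$, it is also at least $D_{i,i}/6$. This gives the Hessian bounds. Since $(Ax^*)_i\in I_i$ for all $i$, we have $\nabla\overline L(x^*)=\nabla L(x^*)=0$. ∎

### 3.3 Running Time and Depth

**Lemma 3.5.** *Consider an admissible instance with $\|A(x_0-x^*)\|_\infty\le r$, where $r\ge1$. Let $0<\epsilon\le1$.*

- *Part 1. With probability at least $1-\delta$, Algorithm 1 returns $\widetilde x$ with $\|A(\widetilde x-x^*)\|_\infty\le\epsilon$. After preprocessing in time $(\mathrm{nnz}(A)+d^\omega)\,\mathrm{polylog}(n/\delta)$, it runs $O(e^{2r}(r+\log(\mathrm{tr}(D)/\epsilon)))$ iterations. Each uses $O(\mathrm{nnz}(A)+d^2)$ arithmetic operations and evaluations of $\exp$.*
- *Part 2. $\mathsf{Warm}_f(n,r,1/n)$ has circuits of size $\mathrm{poly}(n)$ and depth $e^{2r}\,\mathrm{polylog}(n)$.*

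*If $x_0=0$, both parts hold with $e^r$ in place of $e^{2r}$.*

*Proof.* **Proof of Part 1.** We have

$$\|A(x_k-x^*)\|_\infty^2\le2\|x_k-x^*\|^2_{\widetilde H}\le4\kappa e^{-k/\sqrt\kappa}\|x_0-x^*\|^2_{\widetilde H}\le8\kappa e^{-k/\sqrt\kappa}r^2\,\mathrm{tr}(D),$$

where the first step uses $D\succeq I$, the second uses Lemma 3.2 and the strong convexity from Lemma 3.4, and the third uses the warm start. At $k=k_*$ the right side is at most $\epsilon^2$. Finally, $\sqrt\kappa=O(e^{2r})$, and $\sqrt\kappa=6e^r$ if $x_0=0$.

**Proof of Part 2.** Take $\widetilde D$ to be an entrywise rational approximation of $D$, without subsampling. Here $\mathrm{tr}(D)\le3n^3$, so there are $O(\sqrt\kappa\log n)\le\mathrm{poly}(n)$ iterations. Each iteration is a $2^{\mathrm{poly}(n)}$-Lipschitz map, so $\mathrm{poly}(n)$ bits of precision suffice.

At this precision, matrix multiplication and inversion have polynomial size and polylogarithmic depth [Csa76]. So does $\exp$, which is needed only on $[-2\ln n,2\ln n]$ and can be evaluated by its Taylor series. ∎

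## 4 From Circuits to Probes

This section describes a computation by a chain of short random summaries of its memory. Section 4.1 rewrites a circuit as a program. Section 4.2 defines probes, and Section 4.3 shows how a probe can reach any one cell. Section 4.4 assembles the chain. Throughout, $h\ge2$ is a fixed integer.

### 4.1 Programs

**Definition 4.1.** A *memory* is a vector $s\in F^{\{0,1\}^m}$. An *instruction* $(a,a',\Delta)$ consists of addresses $a\ne a'$ and a function $\Delta:F\to F$. It reads cell $a$ and performs $s_{a'}\gets s_{a'}+\Delta(s_a)$. A *program* is a list of instructions, run from $s=0$.

Up to a constant factor in size, we may assume that the circuit to be simulated uses only NAND gates.

**Lemma 4.2.** *A circuit of size $T$, together with an input, yields a program with $m=\lceil\log_2(2T+1)\rceil$ and between $T$ and $3T+1$ instructions, such that:*

- *the addresses do not depend on the input, and each $\Delta$ depends on at most one input bit;*
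- *the last instruction reads a cell that holds the output of the circuit.*

*Proof.* Give each gate a value cell and a scratch cell, and keep one spare cell. Load each input bit by an instruction that reads the spare cell and has a constant $\Delta$.

Fix $\upsilon\in F\setminus\{0,1\}$. For a NAND gate with arguments $u_1,u_2\in\{0,1\}$, two instructions write $u_1+\upsilon u_2$ into its scratch cell. A third adds $1$ to its value cell unless the scratch cell holds $1+\upsilon$. End by reading the output cell with $\Delta=0$. ∎

### 4.2 Definitions

**Definition 4.3** (Probe). A *probe* is a map $q:\Sigma\to F^{\{0,1\}^m}$ whose set of *seeds* $\Sigma$ is a Cartesian power of $F$. It *exposes* the address $a$ if the seed coordinates split as $(\beta,\zeta)$, with $\zeta\in F$, so that $q(\beta,\zeta)_a=\zeta$ and all other entries depend only on $\beta$.

We think of $\langle q(\sigma),s\rangle$, for a random seed $\sigma$, as a summary of $s$. Call a map between finite sets *balanced* if all points of its codomain have equally many preimages.

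**Definition 4.4** (Adjacent probes). Probes $q$ and $q'$, with seed sets $\Sigma$ and $\Sigma'$, are *adjacent* if there exist:

- a set $\mathcal B$ of *blocks*, and balanced maps $\pi:\mathcal B\times F^{2h}\to\Sigma$ and $\pi':\mathcal B\times F^{2h}\to\Sigma'$;
- for each $\beta\in\mathcal B$, an affine map $\Lambda_\beta:F^{2h+1}\to F^{\{0,1\}^m}$ and a *shift* $\gamma_\beta\in F^*$;

such that for all $\beta\in\mathcal B$ and $v,\rho\in F^h$,

$$q(\pi(\beta,v,\rho))=\Lambda_\beta(v,\rho,\langle v,\rho\rangle),\qquad q'(\pi'(\beta,v,\rho))=\Lambda_\beta(v,\rho,\langle v,\rho\rangle+\gamma_\beta).$$

Adjacency is symmetric, as one sees by translating the last argument of $\Lambda_\beta$ by $\gamma_\beta$. We require nonzero shifts so that all blocks behave alike in Section 5.

### 4.3 Exposing One Cell

**Lemma 4.5.** *There is a probe $q_{\rm base}$ that, for every address $a$, is joined by a path of $2mh$ adjacencies to a probe exposing $a$. Every seed set and block set on the path has size $Q^j$ for some $j\le S:=h+mh^2+mh$.*

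*Proof.* **The base probe.** Its seed consists of a row vector $u\in F^h$ and matrices $R_1,\dots,R_m\in F^{h\times h}$. Label the binary tree of depth $m$ as follows. The root has label $u$. If a node of depth $j-1$ has label $v$, then its child $0$ has label $v$ and its child $1$ has label $vR_j$. The entry of the probe at an address is the first coordinate of the label of that leaf.

**Replacements.** Fix $a$, and write $a_{<j}$ for its prefix of length $j-1$. For $j=1,\dots,m$, and within each $j$ for $i=1,\dots,h$, replace the $i$-th coordinate of the label of the node $a_{<j}1$ by a new seed coordinate. Labels below that node are computed from the new label by the same rule as before.

We maintain the following invariant. When level $j$ begins, the label of $a_{<j}$ is a vector $v$ of $h$ seed coordinates, and no leaf outside the subtree of $a_{<j}$ depends on $v$.

This holds at the root. After level $j$, the label of $a_{<j}1$ consists of new coordinates that affect only its subtree. The label of $a_{<j}0$ is $v$, which now affects only the subtree of $a_{<j}0$. So the invariant passes to both children. At the leaf $a$, it says that the final probe exposes $a$.

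**One replacement is two adjacencies.** Consider step $(j,i)$. Let $\rho$ be the $i$-th column of $R_j$, and let $\beta$ be all current seed coordinates other than $v$ and $\rho$. For fixed $\beta$:

- a leaf outside the subtree of $a_{<j}$ is affine in $\rho$ and independent of $v$, since $R_j$ is used at most once on the path to it;
- a leaf below $a_{<j}0$ is linear in $v$ and independent of $\rho$;
- a leaf below $a_{<j}1$ is linear in the label of $a_{<j}1$. The coordinates of this label before $i$ belong to $\beta$, coordinate $i$ is $\langle v,\rho\rangle$, and the later ones are linear in $v$.

So there is an affine map $\Lambda_\beta$ such that the probes before and after the step are

$$q_{\rm old}(\beta,v,\rho)=\Lambda_\beta(v,\rho,\langle v,\rho\rangle),\qquad q_{\rm new}(\beta,v,\rho,\zeta)=\Lambda_\beta(v,\rho,\zeta).$$

For each $\gamma\in F$ choose $\overline\gamma\in F\setminus\{0,\gamma\}$, and define

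$$q_{\rm mid}(\beta,v,\rho,\gamma):=\Lambda_\beta(v,\rho,\langle v,\rho\rangle+\overline\gamma).$$

Take the pairs $(\beta,\gamma)$ as blocks. Then $q_{\rm old}$ is adjacent to $q_{\rm mid}$ with shift $\overline\gamma\neq0$, where $\pi$ forgets $\gamma$ and $\pi'$ is the identity. Also $q_{\rm mid}$ is adjacent to $q_{\rm new}$ with shift $\gamma+\overline\gamma\ne0$, where $\pi$ is the identity and $\pi'$ is the bijection given by $\zeta=\langle v,\rho\rangle+\gamma$.

There are $mh$ replacements, and each adds one seed coordinate. ∎

### 4.4 The Chain

**Definition 4.6** (Chain). Start from $q_0=q_{\rm base}$ and $s_0=0$. For each instruction $(a,a',\Delta)$, do the following.

1. Follow the path of Lemma 4.5 to the probe exposing $a$, keeping the memory fixed.
2. Execute the instruction, keeping the probe fixed.
3. Follow the path back to $q_{\rm base}$, keeping the memory fixed.

This gives *layers* $(q_t,s_t)$ with seed sets $\Sigma_t$, for $t=0,\dots,J$, where $T\le J\le(3T+1)(4mh+1)$. *Link* $t$ joins layers $t-1$ and $t$. It has a block set $\mathcal B_t$, a space $P_t$, balanced maps $\pi:\mathcal B_t\times P_t\to\Sigma_{t-1}$ and $\pi':\mathcal B_t\times P_t\to\Sigma_t$, a space $\mathcal O_t$ of functions $P_t\to F$, and maps $\nu_\beta:\mathcal O_t\to F$. There are two kinds.

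- *Shift link* (steps 1 and 3). Take $\mathcal B_t,\pi,\pi'$ from Definition 4.4, with $P_t=F^{2h}$. Let $\mathcal O_t$ consist of the functions $o(v,\rho)=o_0+\langle o_1,v\rangle+\langle o_2,\rho\rangle+o_3\langle v,\rho\rangle$. Put $\nu_\beta(o):=o_3\gamma_\beta$.
- *Instruction link* (step 2). Split the seed as $(\beta,\zeta)$ as in Definition 4.3. The blocks are the values of $\beta$, $P_t=F$, and $\pi,\pi'$ are the identity. Let $\mathcal O_t$ consist of the functions $o(\zeta)=o_0+o_1\zeta$. Put $\nu_\beta(o):=q_t(\beta,0)_{a'}\cdot\Delta(o_1)$.

None of the link data involves the memories $s_t$.

**Lemma 4.7.** *For every link $t$ and block $\beta$, there is a function $o^*\in\mathcal O_t$ such that for all $p\in P_t$,*

$$\langle q_{t-1}(\pi(\beta,p)),s_{t-1}\rangle=o^*(p),\qquad\langle q_t(\pi'(\beta,p)),s_t\rangle=o^*(p)+\nu_\beta(o^*).$$

*In an instruction link, $o_1^*$ is the content of the cell being read.*

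*Proof.* In a shift link, $s_{t-1}=s_t$. Take the coefficients of $o^*$ to be those of the affine function $\langle\Lambda_\beta(v,\rho,\zeta),s_t\rangle$, with $o_3^*$ the coefficient of $\zeta$.

In an instruction link, $\langle q_t(\beta,\zeta),s_{t-1}\rangle$ is affine in $\zeta$ with slope $(s_{t-1})_a$. The instruction adds $q_t(\beta,0)_{a'}\,\Delta((s_{t-1})_a)$ to it. ∎

We call $o^*$ the *true function* of the block.

## 5 A Hard Instance of Exp and Sinh Regression

The instance will have a row for every guess of the true function in every block. Wrong guesses have bounded scores at the optimum. The right guess has a large score, where the loss is stiff, and this ties each layer to the next.

Section 5.1 defines the instance. Section 5.2 computes the scores on a subspace that encodes the computation, and Section 5.3 shows that the gradient preserves this subspace. Section 5.4 locates the optimum.

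Throughout, $f\in\{\exp,\sinh\}$ and $T$ is sufficiently large. Hidden constants depend only on $h$.

### 5.1 Definition

Let $Q$ be the least power of two with $Q^{h-1}\ge J$. This is well defined because $J$ does not depend on the field. Put

$$K:=Q^h,\qquad\Gamma:=Q^{3h+2},\qquad\tau_*:=(h+1)\ln Q .$$

Then $J/K\le1/Q$ and $\Gamma/K=e^{2\tau_*}$. We use the losses

$$\phi_0:=\phi_{f(0),2},\qquad\phi_1:=\phi_{f(0)+1,2},\qquad\psi(u):=\phi_0(u)+\phi_0(-u).$$

By direct computation and Lemma 2.3,

$$\phi_0(0)=\phi_0'(0)=0,\quad\phi_0(u)\ge2u^2,\quad\phi_1(0)=0.5,\quad\phi_1'(0)=-1,\quad\phi_0'',\phi_1''\ge2. \tag{1}$$

**Definition 5.1** (Hard instance). The unknown is $x=(z,X_0,\dots,X_J)$, where $z\in\mathbb R$ and $X_t:F^*\times\Sigma_t\to\mathbb R$. For a link $t$, a block $\beta$ and $o\in\mathcal O_t$, define the linear form

$$y_{t,\beta,o}(x):=\mathbb E_{\lambda\in F^*,\,p\in P_t}\Big[\chi(\lambda o(p))\,X_{t-1}(\lambda,\pi(\beta,p))-\chi\big(\lambda(o(p)+\nu_\beta(o))\big)\,X_t(\lambda,\pi'(\beta,p))\Big].$$

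Let

$$
\begin{aligned}
\mathcal E(x):={}&\Gamma\big(\phi_0(z)+\mathbb E\,\phi_1(X_0)+\mathbb E\,\psi(X_J)\big)+\sum_{t=1}^{J-1}\mathbb E\,\psi(X_t)\\
&+\sum_{t=1}^J\mathbb E_{\beta\in\mathcal B_t}\sum_{o\in\mathcal O_t}\phi_0\big(z+Ky_{t,\beta,o}(x)\big),
\end{aligned}
$$

and let $L:=(Q-1)Q^S\,\mathcal E$. Every term of $L$ is a positive integer multiple of $\phi_0$ or $\phi_1$ applied to a linear form. These forms, repeated with their multiplicities, are the rows of $A$. The rows $z+Ky_{t,\beta,o^*}$ are called *true rows*.

**Lemma 5.2.** *The instance of Definition 5.1 has the following properties.*

- *Part 1. It is admissible, with $w_i=2$ and $b_i\in\{0,1,2\}$.*
- *Part 2. $\log n=\Theta(\log^2T)$, and all entries have numerators and denominators of absolute value at most $n$.*
- *Part 3. Each row of $A$ depends on at most one input bit of the circuit. The dimensions, $b$ and $w$ depend on none.*

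*Proof.* Each variable appears alone in some row, so $A$ has full column rank. Also $4\ge0.5b_i^2+1$. This proves Part 1.

Since $|\mathcal O_t|\le Q^{2h+2}$, we have $n=\Theta(Q^{S+1}\Gamma)$, where $S$ and $\log Q$ are both $\Theta(\log T)$. Numerators and denominators are at most $Q^{3h}\le n$. This proves Part 2.

The input enters only through the function $\Delta$ of an instruction link, so Part 3 follows from Lemma 4.2. ∎

### 5.2 Scores on a Subspace

Define sign vectors and a subspace by

$$\xi_t(\lambda,\sigma):=\chi(\lambda\langle q_t(\sigma),s_t\rangle),\qquad V:=\{(z,\theta_0\xi_0,\dots,\theta_J\xi_J):z,\theta_0,\dots,\theta_J\in\mathbb R\}.$$

Since $s_0=0$, we have $\xi_0\equiv1$.

Fix a link $t$ and a block $\beta$. For $o\in\mathcal O_t$, put

$$e:=o+o^*,\qquad e':=e+\nu_\beta(o)+\nu_\beta(o^*).$$

By Lemma 4.7,

$$
\begin{aligned}
\chi(\lambda o(p))&=\chi(\lambda e(p))\,\xi_{t-1}(\lambda,\pi(\beta,p)),\\
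\chi\big(\lambda(o(p)+\nu_\beta(o))\big)&=\chi(\lambda e'(p))\,\xi_t(\lambda,\pi'(\beta,p)).
\end{aligned}\tag{2}
$$

We divide the functions $e\in\mathcal O_t$ into *classes*. The first three classes are $\{0\}$, the nonzero constants, and the nonconstant affine functions. A shift link has one more class for each $k\in F$:

$$\mathcal C_k:=\big\{e_3\cdot(\langle v+v_0,\rho+\rho_0\rangle+\gamma_\beta k)\ :\ e_3\in F^*,\ v_0,\rho_0\in F^h\big\}.$$

Because $\gamma_\beta\neq0$, every $e$ with $e_3\ne0$ has exactly one representation of this form. So the classes partition $\mathcal O_t$, and their sizes do not depend on $\beta$.

**Lemma 5.3.**

- *Part 1. The map $e\mapsto e'$ sends each class $\mathcal C$ bijectively onto a class $\mathcal C'$. The function $G$ is constant on each class, with the values in the table below.*
- *Part 2. For $x\in V$ and $e\in\mathcal C$, we have $y_{t,\beta,o}(x)=\theta_{t-1}G(\mathcal C)-\theta_tG(\mathcal C')$.*
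- *Part 3. For all $\lambda\in F^*$ and $p\in P_t$, we have $\sum_{e\in\mathcal C}\chi(\lambda e(p))=|\mathcal C|\,G(\mathcal C)$.*

| Class $\mathcal C$ | $G(\mathcal C)$ | $G(\mathcal C')$ |
|---|---|---|
| $\{0\}$ | $1$ | $1$ |
| nonzero constants | $-1/(Q-1)$ | $-1/(Q-1)$ |
| nonconstant affine functions | $0$ | $0$ |
| $\mathcal C_k$ | $g(k)/K$ | $g(k+1)/K$ |

*Proof.* **Proof of Part 1.** In a shift link, $e'=e+e_3\gamma_\beta$. This fixes every affine function and sends $\mathcal C_k$ onto $\mathcal C_{k+1}$. In an instruction link, $e'$ differs from $e$ by a constant that depends only on the slope $e_1$ and vanishes when $e_1=0$. So the map fixes the constants and permutes the nonconstant functions. The values of $G$ come from Fact 2.1 and $g(\gamma_\beta k)=g(k)$.

**Proof of Part 2.** Substitute Eq. (2) into the definition of $y_{t,\beta,o}$, and use $\xi_{t-1}^2=\xi_t^2=1$.

**Proof of Part 3.** The map $e(\cdot)\mapsto\lambda e(\cdot+p)$ permutes $\mathcal C$. Hence the sum equals $\sum_{e\in\mathcal C}\chi(e(0))$ for every $(\lambda,p)$. It therefore equals its own average over $(\lambda,p)$, which is $|\mathcal C|G(\mathcal C)$. ∎

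### 5.3 Gradient

**Lemma 5.4.** *If $x\in V$, then $\nabla\mathcal E(x)\in V$.*

*Proof.* We check the terms of $\mathcal E$ one at a time. There is no condition on the $z$ coordinate. Since $\psi'$ is odd and $\xi_t$ has entries $\pm1$, we have $\psi'(\theta_t\xi_t)=\psi'(\theta_t)\xi_t$. Since $\xi_0\equiv1$, we have $\phi_1'(\theta_0\xi_0)=\phi_1'(\theta_0)\xi_0$.

Now consider the term of link $t$. By Lemma 5.3, the number $\phi_0'(z+Ky_{t,\beta,o}(x))$ depends only on the class $\mathcal C$ of $e$, and not on $\beta$. Call it $\Phi_{\mathcal C}$. Up to the factor $K/((Q-1)|\mathcal B_t||P_t|)$, the derivative of the term with respect to $X_{t-1}(\lambda,\sigma)$ is

$$
\begin{aligned}
&\sum_{(\beta,p)\in\pi^{-1}(\sigma)}\ \sum_{o\in\mathcal O_t}\phi_0'(z+Ky_{t,\beta,o}(x))\,\chi(\lambda o(p))\\
={}&\xi_{t-1}(\lambda,\sigma)\sum_{(\beta,p)\in\pi^{-1}(\sigma)}\ \sum_{\mathcal C}\Phi_{\mathcal C}\sum_{e\in\mathcal C}\chi(\lambda e(p))\\
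={}&\xi_{t-1}(\lambda,\sigma)\cdot|\pi^{-1}(\sigma)|\cdot\sum_{\mathcal C}\Phi_{\mathcal C}\,|\mathcal C|\,G(\mathcal C),
\end{aligned}
$$

where the first step uses Eq. (2) and the second uses Part 3 of Lemma 5.3. Since $\pi$ is balanced, these derivatives form a multiple of $\xi_{t-1}$.

For $X_t$, repeat the computation with $\pi'$, $e'$ and $\mathcal C'$. Since $e\mapsto e'$ is a bijection from $\mathcal C$ onto $\mathcal C'$, the result is a multiple of $\xi_t$. ∎

### 5.4 Location of the Optimum

**Lemma 5.5.** *There is an integer $C=O(1)$ such that, for every input of the circuit:*

- *$|(Ax^*)_i-\tau_*|\le C$ for every true row $i$;*
- *$|(Ax^*)_i|\le C$ for every other row $i$.*

*Proof.* **The restricted problem.** Put $\tau_t:=K(\theta_{t-1}-\theta_t)$ and

$$\Psi_z(\tau):=\phi_0(z+\tau)+(Q-1)\,\phi_0\big(z-\tau/(Q-1)\big).$$

By Lemma 5.3, the restriction of $\mathcal E$ to $V$ is

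$$E(z,\theta)=\Gamma\big(\phi_0(z)+\phi_1(\theta_0)+\psi(\theta_J)\big)+\sum_{t=1}^J\Psi_z(\tau_t)+U(z,\theta).$$

Here $U$ collects the terms $\psi(\theta_t)$ for $0<t<J$ and the rows with nonconstant $e$. It is a sum of at most $2J+JQ^{2h+2}\le2\Gamma/Q$ terms. Each term is $\phi_0$ applied to a linear form in $z$ and at most two of the $\theta_t$, with coefficients in $[-1,1]$.

Let $\widehat\phi$ equal $\phi_0$ on $[-2,2]$ and follow its tangent lines outside this interval. It is nonnegative and has a bounded continuous derivative. Define $\widehat U$ and $\widehat E$ by using $\widehat\phi$ in place of $\phi_0$ inside $U$ only. At every point,

$$\sum_{t=0}^J|\partial\widehat U/\partial\theta_t|=O(\Gamma/Q). \tag{3}$$

All terms of $\widehat E$ are nonnegative. The terms $\phi_0(z)$, $\psi(\theta_J)$ and $\phi_0(z+\tau_t)$ make it coercive, so it has a minimizer $(z,\theta)$. By Eq. (1), $2\Gamma z^2\le\widehat E(0,0)=\Gamma/2$. Hence $|z|\le0.5$.

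**Optimality conditions.** Add the equations $\partial\widehat E/\partial\theta_j=0$ over $j\ge t$, and separately over all $j$. The $\Psi_z'$ terms telescope. By Eq. (3) and $\Gamma/K=e^{2\tau_*}$, we obtain

$$\Psi_z'(\tau_t)=e^{2\tau_*}\big(\psi'(\theta_J)+O(1/Q)\big)\quad\text{for all }t\in[J], \tag{4}$$

$$\phi_1'(\theta_0)+\psi'(\theta_J)=O(1/Q). \tag{5}$$

The function $\Psi_z'$ is strictly increasing and vanishes at $0$. Lemma 2.3 gives $\phi_0''(u)=\Theta(e^{2u})$ for $u\ge-1.5$. Therefore

$$\Psi_z'(\tau)=\int_{z-\tau/(Q-1)}^{z+\tau}\phi_0''(u)\,\mathrm du=\Theta(e^{2\tau})\quad\text{for }1\le\tau\le Q-1. \tag{6}$$

For large $T$, this range contains every number within a given constant of $\tau_*$.

**A lower bound on $\psi'(\theta_J)$.** Fix a constant $c\in(0,0.25]$ with $\phi_1'(c)\le-0.5$, and suppose that $\psi'(\theta_J)<c$. Then $\theta_J\le c/4$, because $\psi'(0)=0$ and $\psi''\ge4$. Eqs. (4) and (6), with the monotonicity of $\Psi_z'$, give $\tau_t\le\tau_*+O(1)$ for all $t$. Thus

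$$\theta_0=\theta_J+K^{-1}\sum_{t=1}^J\tau_t\le c/4+O(\ln Q/Q)\le c,$$

where the second step uses $J/K\le1/Q$ and the third holds for large $T$. It follows that $\phi_1'(\theta_0)+\psi'(\theta_J)\le-0.25$, which contradicts Eq. (5). So $\psi'(\theta_J)\ge c$.

**The scores.** We now have $\theta_J>0$, and Eq. (4) gives $\tau_t>0$ for all $t$. Eq. (5) gives $\phi_1'(\theta_0)<0$, so $\theta_0<0.5$ by Eq. (1). Together,

$$0<\theta_J<\dots<\theta_0<0.5 .$$

In particular $\phi_1'(\theta_0)>-1$, so $\psi'(\theta_J)\le2$ by Eq. (5). Eqs. (4) and (6) now give $\tau_t=\tau_*+O(1)$ for every $t$.

All arguments of $\widehat\phi$ lie in $[-1.5,1.5]$. Hence $\widehat E=E$ near $(z,\theta)$, and this point is stationary for $E$. Let $x\in V$ be the corresponding vector. The gradient $\nabla\mathcal E(x)$ is orthogonal to $V$, and it lies in $V$ by Lemma 5.4. So it is zero, and $x=x^*$.

A true row has score $z+\tau_t=\tau_*+O(1)$. A row whose $e$ is a nonzero constant has score $z-\tau_t/(Q-1)=O(1)$. All remaining scores lie in $[-1.5,1.5]$. ∎

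## 6 Parallel Depth

Section 6.1 states the unconditional reduction, and Section 6.2 derives the main theorem from it.

### 6.1 One Shrinking Step Evaluates a Circuit

**Theorem 6.1.** *Fix $f\in\{\exp,\sinh\}$, $\eta>0$ and $\alpha\in(0,1)$. For every circuit of sufficiently large size $T$, there are integers $n,r$ and a map from inputs of the circuit to inputs of $\mathsf{Warm}_f(n,r,\alpha r)$ such that:*

- *$\log n=\Theta(\log^2T)$ and $T\le e^{2r}\le T^{1+\eta}$;*
- *each bit of the image depends on at most one input bit;*
- *the output of the circuit can be computed from any valid answer $\widetilde x$ in size $\mathrm{poly}(n)$ and depth $\mathrm{polylog}(n)$.*

*If $\alpha<0.5$, the same holds for $\mathsf{Warm}_f^0(n,r,\alpha r)$, with $T\le e^r\le T^{1+\eta}$.*

*Proof.* Choose $h\ge2$ with $2/(h-1)<\eta$, and take the instance of Definition 5.1. Since $J\le Q^{h-1}\le2^{h-1}J$ and $T\le J=O(T\log T)$, we have

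$$T\le e^{\tau_*}=Q^{h+1}=O\big(J^{1+2/(h-1)}\big)=o(T^{1+\eta}). \tag{7}$$

**The start.** Let $x_0$ have $z=\lceil\tau_*/2\rceil$ and all $X_t=0$. Put $r:=\lceil\tau_*/2\rceil+C$. At $x_0$, the rows that contain $z$ have score $\lceil\tau_*/2\rceil$, and the others have score $0$. Every true row contains $z$, so Lemma 5.5 gives $\|A(x_0-x^*)\|_\infty\le r$.

We also have $\|Ax_0\|_\infty\le r\le\ln n$. With Lemma 5.2, this shows that the input is valid. The first two claims follow from Lemma 5.2 and Eq. (7).

**Decoding.** For large $T$, we have $\alpha r<\tau_*/2-C$. So at $\widetilde x$, every true row has score above $\tau_*/2$, and every other row has score below $\tau_*/2$. Fix one block of the last instruction link. Compute its $Q^2$ scores and select the largest. This identifies $o^*$. By Lemmas 4.2 and 4.7, its slope $o_1^*$ is the output of the circuit.

**Starting from the origin.** Take $x_0=0$ and $r:=\lceil\tau_*\rceil+C$. Lemma 5.5 gives the promise, and $\alpha<0.5$ again gives $\alpha r<\tau_*/2-C$. ∎

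### 6.2 Main Result

**Theorem 6.2** (Formal version of Theorem 1.1). *Fix $\eta,\alpha\in(0,1)$. The upper bounds below hold for $f\in\{\exp,\cosh,\sinh\}$. The lower bounds hold for $f\in\{\exp,\sinh\}$ and also apply to randomized circuits.*

- *Part 1. Algorithm 1 has the running time stated in Lemma 3.5, and $\mathsf{Warm}_f(n,r,1/n)$ has circuits of polynomial size and depth $e^{2r}\,\mathrm{polylog}(n)$.*
- *Part 2. Under Hypothesis 2.5, no circuit family of polynomial size and depth $e^{(2-\eta)r}\,2^{o(\sqrt{\log n})}$ solves $\mathsf{Warm}_f(n,r,\alpha r)$ for all $n$ and $r$.*
- *Part 3. $\mathsf{Warm}_f^0(n,r,1/n)$ has circuits of polynomial size and depth $e^r\,\mathrm{polylog}(n)$. Under Hypothesis 2.5, if $\alpha<0.5$, no circuit family of polynomial size and depth $e^{(1-\eta)r}\,2^{o(\sqrt{\log n})}$ solves $\mathsf{Warm}^0_f(n,r,\alpha r)$ for all $n$ and $r$.*
- *Part 4. Let $1\le r(n)\le\ln n$. If $r(n)=O(\log\log n)$, then $\mathsf{Warm}_f(n,r(n),1/n)$ has circuits of polynomial size and polylogarithmic depth. Under Hypothesis 2.6, if $r(n)/\log\log n\to\infty$, then even $\mathsf{Warm}^0_f(n,r(n),1)$ has no circuits of polylogarithmic depth.*

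*Proof.* All upper bounds follow from Lemma 3.5.

For the lower bounds, we compose a solver with the reduction of Theorem 6.1. If the solver is randomized, we take the majority of $O(T)$ independent copies of the composed circuit. Some setting of the random bits is then correct on all of the at most $2^T$ inputs, and we fix it. This multiplies the size by $\mathrm{poly}(T)$ and adds $O(\log T)$ to the depth.

**Proof of Part 2.** Apply Theorem 6.1 with $\eta/4$ in place of $\eta$. The composed circuit has size $\mathrm{poly}(n)=T^{O(\log T)}$. Its depth is at most

$$e^{(2-\eta)r}\,2^{o(\sqrt{\log n})}+\mathrm{polylog}(n)\le T^{(1+\eta/4)(1-\eta/2)+o(1)}\le T^{1-\eta/5},$$

where the first step uses $e^{2r}\le T^{1+\eta/4}$ and $\log n=\Theta(\log^2T)$, and the second holds for large $T$. The original circuit was arbitrary, so this contradicts Hypothesis 2.5.

**Proof of Part 3.** Use the last statement of Theorem 6.1 in the same way. The depth is at most $T^{(1+\eta/4)(1-\eta)+o(1)}\le T^{1-\eta/5}$.

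**Proof of Part 4.** Let $\eta_0$ be the constant of Hypothesis 2.6. Suppose that a solver of polylogarithmic depth exists. Choose $k$ so that solving and decoding together have depth at most $(\log_2n)^k$.

Given a circuit of size $T$, take the instance of Theorem 6.1 with $x_0=0$. It satisfies $\|Ax^*\|_\infty=O(\log T)$. Append zero rows, with $b_i=f(0)$ and $w_i=2$, until

$$\log_2n=\lceil T^{\eta_0/(2k)}\rceil .$$

This changes neither $x^*$ nor any distance. Now $\log\log n=\Theta(\log T)$, so $r(n)\ge\|Ax^*\|_\infty$ for large $T$, and the input is valid. Accuracy $1$ suffices for decoding, since $1<\tau_*/2-C$. We obtain an equivalent circuit of depth $O(T^{\eta_0/2})$, which contradicts Hypothesis 2.6. ∎
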